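# DEMANDS FOR WHICH TIE-BREAKING NEVER FAILS IN CAPACITY EXPANSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which demands the tie-breaking algorithm of Ryan, Bean and Smith stops on every discounted capacity expansion problem with integer facility sizes. The sizes, costs, numbering of facilities, interest rate and initial capacity may all be chosen after the demand is known. Among demands that are convex, concave or have periodic interarrival times, only linear demand has this property. A renewal demand with nonconstant, positive interarrival times has it with probability one if their distribution is unbounded, and with probability zero if it is bounded. A linear demand whose arrivals suffer small independent, identically distributed delays has it with probability one.

---

When an infinite horizon problem has several optimal first decisions, a forward algorithm may never settle on one. Early forecast horizon results, such as those of Bean and Smith [1984], avoid this difficulty by assuming uniqueness, an assumption that Ryan and Bean [1989] show can fail. Ryan, Bean and Smith [1992] instead keep the lexicographically least optimal path to each node, and stop when the surviving paths agree on their leading decisions.

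Their application to capacity expansion contains a curious contrast. Under linear demand the algorithm stops, even if there are infinitely many optima. Under an exponential demand, two facilities with carefully tuned costs make it run forever. It also stopped on their randomly generated demands, but there nobody was tuning the costs. This suggests two questions:

1. Which demands can be turned into a counterexample by a suitable choice of facilities?
2. Is any demand other than the linear one safe against all such choices?

Later work treats one problem at a time. Cheevaprawatdomrong et al. [2007] and Lortz et al. [2015] give necessary and sufficient conditions for an optimal first decision to be detectable from finitely many data. These are coalescence conditions on the infinite horizon optima, and they do not identify the demands under which coalescence must occur. Genericity arguments cannot do so either, since the counterexamples live precisely at the exceptional costs.

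We answer both questions within three classes of demand, for integer facility sizes and a freely chosen initial capacity. Every nonlinear convex, concave or cyclic demand is defeated by two facilities (Theorem 6). A nonlinear renewal demand is almost surely safe if its interarrival times are unbounded, and is almost surely defeated, at some interest rate, if they are bounded (Theorem 11). A linear demand with small independent delays is almost surely safe (Theorem 14). Thus a little bounded noise in the *intervals* between arrivals destroys the guarantee enjoyed by linear demand, while the same noise in the arrival *dates* preserves it. In each case one null set serves for all facilities and interest rates. Probability only selects the demand, and the planner's problem is deterministic.

Our positive results use finite stretches of demand that force optimal paths together. This idea is familiar as the memory loss property of max-plus matrix products (Mairesse 1997, Merlet 2004), and merging states a pair at a time comes from automata theory (Černý 1964). The work here lies in constructing such a stretch for every set of facilities, without exception.

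Section 1 defines the model, and Section 2 gives criteria for stopping and for failure. Sections 3, 4 and 5 treat the three classes of demand. Section 6 discusses what remains open.

## 1 Problem Definition and Assumptions

We use the model of Bean and Smith [1985] with integer capacities. A *demand* is a sequence $t(0)<t(1)<\cdots$, where $t(x)$ is the time at which capacity $x$ is exhausted. Its *gaps* are $\tau_x=t(x)-t(x-1)$. The demand is *linear*, *convex*, *concave* or *cyclic* if its gaps are constant, nonincreasing, nondecreasing or periodic, respectively.

For an interest rate $r>0$, put $w(x)=e^{-rt(x)}$. The rate is *admissible* if $\sum_x w(x)<\infty$. We consider only demands that have an admissible rate.

A *problem* for a given demand consists of an admissible rate, an initial capacity $x_0\ge0$, and a finite numbered list of facilities. Facility $i$ has integer size $X_i\ge1$ and cost $F_i>0$. Installing it at node $x$ costs $F_iw(x)$ and leads to node $x+X_i$. Let $B=\max_i X_i$.

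A *path* is a finite sequence of installations, and a *strategy* is an infinite one. Costs converge uniformly on the compact set of strategies from a given node, so optimal strategies exist. A path *covers* $z$ if it ends at or beyond $z$.

**Definition:** *A path from $x$ to $z$ is* efficient *if no path from $x$ that covers $z$ is cheaper. It is* strict *if, in addition, every path from $x$ that ends beyond $z$ costs more. The* least path *to $z$ is the lexicographically smallest efficient path from $x_0$ to $z$, if there is one.*

The efficient paths from $x_0$ are those optimal to their own node after dominated nodes have been pruned. We use the stopping rule of Ryan, Bean and Smith in its regeneration point form, measuring the horizon in capacity.

**Stopping Rule.** *Stop at horizon $N>x_0$ if the least paths ending in $[N,N+B)$ all have at least $L$ decisions and agree on the first $L$.*

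**Definition:** *A demand is* decisive *if, for every problem and every $L$, the stopping rule holds at all sufficiently large horizons.*

No demand is decisive by virtue of uniqueness. Take sizes 1 and 2 with costs 1 and $F$. The larger facility is the only optimal first decision at $F=1$, and the smaller is the only one at $F=2$. By continuity, they tie at some intermediate cost.

## 2 Efficient Paths and Permanent Ties

Fix the facilities and the interest rate.

**Lemma 1**

(i) *Subpaths of an efficient path are efficient, and those that omit its last arc are strict. Subpaths of a strict path are strict.*

(ii) *Prefixes of least paths are least paths.*

(iii) *A strategy is optimal if and only if all its prefixes are efficient.*

**Proof:** Replace a subpath by one that starts at the same node and ends no earlier, retaining the later decisions. Since $w$ is strictly decreasing, each later decision costs no more than before. It costs strictly less if the replacement ends strictly later. This gives (i) and the necessity in (iii).

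For (ii), replacing a prefix by a lexicographically smaller efficient path to the same node would produce a smaller efficient path. For the sufficiency in (iii), an efficient prefix costs no more than a sufficiently long prefix of an optimal strategy. ∎

Call a strategy *least* if all its prefixes are least paths. Least strategies are optimal by Lemma 1.

**Lemma 2** *A least strategy exists. If it is unique, then for every $L$ the stopping rule holds at all large horizons. It is unique whenever any two optimal strategies have infinitely many common nodes.*

**Proof:** There is a least path to every node of an optimal strategy. The least paths therefore form an infinite, finitely branching tree, and König's lemma gives a least strategy. If infinitely many least paths failed to begin with its first $L$ decisions, König's lemma would give a second one. Finally, two least strategies agree up to any common node. ∎

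A *word* is a finite, possibly empty, sequence of gaps. Suppose that $(\tau_{x+1},\ldots,\tau_{x+m-1})=u$. Among the cheapest paths from $x$ that cover $x+m$, let $x+E(u)$ be the largest endpoint. These paths stop as soon as they cover $x+m$, so $E(u)$ depends only on $u$. A strict path from $x$ to $z>x$ satisfies

$$z-x=E(\tau_{x+1},\ldots,\tau_{z-1}). \tag{1}$$

**Lemma 3** *For each word $u$ of length $m-1$ there is a number $\Lambda(u)$ with the following property. If $(\tau_{x+1},\ldots,\tau_{x+m-1})=u$ and $\tau_{x+m}\ge\Lambda(u)$, then every strict path from $x$ that covers $x+m$ first does so at $x+E(u)$.*

**Proof:** Normalize $w(x)=1$. Only finitely many paths from $x$ stop on first covering $x+m$. Choose $\gamma>0$ so that each of them either is cheapest or exceeds the cheapest by at least $\gamma$. Choose $\Lambda(u)$ so that $Be^{-r\Lambda(u)}\max_iF_i<\gamma$.

Let $P$ be the given path, cut off when it first covers $x+m$. A cheapest cover of $x+m$, followed by any $B$ facilities, covers the endpoint of $P$ at an additional cost below $\gamma$. Since $P$ is efficient, it is itself a cheapest cover. Since it is strict, it has the largest endpoint among them. ∎

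**Definition:** *A problem has a* permanent tie *if its optimal strategies can be divided into two nonempty families such that members of different families share no node except $x_0$.*

**Lemma 4** *If there is a permanent tie, the stopping rule for $L=1$ fails at every horizon, under every numbering. Moreover, for every $N$ there are two continuations of $t(0),\ldots,t(N)$ that have no optimal first decision in common.*

**Proof:** The two families have disjoint sets of first decisions. Let $z>x_0$ lie on a strategy in one family. Any efficient path from $x_0$ to $z$ extends to an optimal strategy through $z$, which belongs to the same family. Both families have nodes in $[N,N+B)$, so the rule fails.

Now take such a node $z>N$, and replace $\tau_z,\tau_{z+1},\ldots$ by a large constant. By (1) and Lemma 3, every optimal strategy for the new demand visits $z$. Its prefix to $z$ is also efficient for the old demand, so its first decision belongs to the chosen family. Doing this for each family proves the second claim. ∎

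A permanent tie therefore defeats every method that must certify its answer against all continuations of a finite forecast.

## 3 Convex, Concave and Cyclic Demand

The linear case is essentially the turnpike result of Shapiro and Wagner [1967], as applied by Ryan, Bean and Smith. We include a proof because Section 5 uses its notation.

**Lemma 5** *Linear demand is decisive.*

**Proof:** We may take $w(x)=q^x$. Let $K=\min_i F_i/(1-q^{X_i})$, and let $\mathcal T$ be the set of facilities attaining the minimum. By telescoping, a strategy from $x$ costs at least $Kq^x$, with equality exactly when it uses only $\mathcal T$.

Let $i$ be the lowest numbered member of $\mathcal T$. A least strategy uses some $j\in\mathcal T$ infinitely often. From a long prefix, delete $LX_i$ copies of $j$ and put $LX_j$ copies of $i$ in front. The endpoint and the cost are unchanged. Since the prefix is least, it already begins with $L$ copies of $i$. Thus $(i,i,\ldots)$ is the only least strategy, and Lemma 2 applies. ∎

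The exponential counterexample ties the repeated use of one facility with a single initial use of another. That device turns out to be available very widely.

**Theorem 6** *Suppose the demand is not linear, and fix any admissible rate.*

(i) *If the gaps are monotone, or converge to a limit in $(0,\infty]$, then two facilities of size at most 3 have a permanent tie at some initial capacity.*

(ii) *If the gaps are periodic, then for two suitably numbered facilities and some initial capacity, the stopping rule fails at every horizon.*

**Proof:** For positive integers $a,c$ with $a\nmid c$, define

$$U_a(x)=\sum_{k\ge0}w(x+ka),\qquad R_{a,c}(x)=\frac{U_a(x)-U_a(x+c)}{w(x)}.$$

Offer size $a$ at cost 1 and size $c$ at cost $\rho$. By telescoping, a strategy from $x$ costs

$$U_a(x)+\sum_y\bigl(\rho-R_{a,c}(y)\bigr)w(y), \tag{2}$$

where $y$ runs over the nodes at which size $c$ is installed.

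(i) Let $q=\lim e^{-r\tau_x}$ and $s_n=1+q+\cdots+q^{n-1}$. We first check that $R_{a,c}(x)\to s_c/s_a$. For $q<1$ this follows by dominated convergence. If $q=1$, the gaps decrease to zero, so $\Delta(x)=w(x)-w(x+1)$ is nonincreasing. Hence

$$\frac{w(x)}a\le U_a(x)-U_a(x+1)=\sum_{k\ge0}\Delta(x+ka)\le\frac{w(x)}a+\Delta(x).$$

Since $\Delta(x)/w(x)\to0$, summing over $c$ consecutive nodes gives the limit $c/a$.

Suppose $R_{a,c}$ exceeds its limit somewhere, for one of the pairs $(a,c)=(2,3),(3,2),(2,1)$. Then it has a last maximizer $x_0$. Set $\rho=R_{a,c}(x_0)$. By (2), the optimal sequences of sizes are exactly $(a,a,\ldots)$ and $(c,a,a,\ldots)$. This is a permanent tie.

Otherwise $R_{a,c}\le s_c/s_a$ everywhere for all three pairs. Offer sizes 2 and 3 at costs $s_2$ and $s_3$. By (2), both constant strategies are optimal from every node. Thus $s_2U_2=s_3U_3$, and

$$s_2\bigl(w(x)-w(x+3)\bigr)=s_3\bigl(w(x)-w(x+2)\bigr).$$

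The characteristic roots are $1$, $q$ and $\lambda=-q/(1+q)$. If $q$ is 0 or 1, no positive solution tends to zero. Hence $0<q<1$ and $w(x)=C_1q^x+C_2\lambda^x$. The inequality $R_{2,1}\le1/(1+q)$ now reads

$$C_2\lambda^x\left(\frac1{1+\lambda}-\frac1{1+q}\right)\le0\quad\text{for all }x.$$

Since $\lambda<0$, we get $C_2=0$. The demand is then linear, a contradiction.

(ii) Let $a\ge2$ be the period and take $c=1$. Then $R=R_{a,1}$ has period $a$, and $\kappa=w(x+a)/w(x)$ is constant. If $R$ were constant, we would have $R\sum_{j=0}^{a-1}w(x+j)=w(x)$. Differencing gives $R(1-\kappa)w(x)=w(x)-w(x+1)$, so the demand would be linear.

We may therefore choose $x_0$ with $R(x_0)=\max R>R(x_0+1)$. Set $\rho=R(x_0)$ and number size 1 first. By (2), both $(a,a,\ldots)$ and $(1,a,a,\ldots)$ are optimal, and no optimal strategy uses size 1 twice. Consequently the least path to $x_0+ka$, $k\ge1$, begins with size $a$, while that to $x_0+1+ka$, $k\ge0$, begins with size 1. ∎

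## 4 Renewal Demand

We need only one property of a random sequence.

**Definition:** *A sequence is* rich over $S$ *if its terms lie in $S$, and every finite sequence of elements of $S$ is approximated, to any accuracy, by blocks of consecutive terms at infinitely many positions.*

### 4.1 Unbounded Gaps

Let $S\subseteq(0,\infty)$ be unbounded, and fix the facilities and rate. Put $a=E(\emptyset)$, the largest size among the cheapest facilities. Let $d$ be the greatest common divisor of the numbers $E(u)$ for words $u$ over $S$. By (1) and Lemma 1, when the gaps lie in $S$,

$$\text{all nodes of an efficient path, except possibly the last, are congruent mod }d. \tag{3}$$

During a run of long gaps, only size $a$ is installed, so a path is described by its residue mod $a$. We will insert words that merge these residues as far as (3) permits.

Set $d_0=a$. While $d_{k-1}>d$, choose a *shortest* word $u^k$ over $S$ such that $d_{k-1}\nmid E(u^k)$, and set $d_k=\gcd(d_{k-1},E(u^k))$. This process reaches $d$ in finitely many steps.

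Let $u^k$ have length $m_k-1$, and let $u^{k,j}$ be $u^k$ with its first $j$ letters removed. For a residue $p$ mod $a$, define a map of $\mathbb Z/a\mathbb Z$ by

$$\phi_{k,p}(p+j)=\begin{cases}p+j+E(u^{k,j}),& j<m_k,\\ p+j,& j\ge m_k,\end{cases}\qquad 0\le j<a.$$

**Lemma 7** *Some composition of the maps $\phi_{k,p}$ is constant on each congruence class mod $d$.*

**Proof:** The map $\phi_{k,p}$ moves $p$ by $E(u^k)$. Because $u^k$ is shortest, it moves every other residue by a multiple of $d_{k-1}$.

We show by induction on $k$ that any two residues $s,s'$ congruent mod $d_k$ have the same image under some composition. This is trivial for $k=0$. If $s\not\equiv s'\pmod{d_{k-1}}$, apply $\phi_{k,s}$. It adds $E(u^k)$ to their difference mod $d_{k-1}$. Since $E(u^k)$ generates $d_k\mathbb Z/d_{k-1}\mathbb Z$, repeating the operation on the images makes them congruent mod $d_{k-1}$. The induction hypothesis then applies.

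All the maps preserve classes mod $d$. As long as the image of some class contains two residues, compose with a map that merges them. ∎

**Lemma 8** *There are a word $W$ over $S$, of some length $n$, and a neighborhood $\mathcal U$ of $W$ with the following property. Suppose all gaps lie in $S$, and $(\tau_{y+1},\ldots,\tau_{y+n})\in\mathcal U$ for some $y\ge x_0$. Then any two efficient paths from $x_0$ that end beyond $y+n$ share a node in $[y,y+n]$.*

**Proof:** Choose $\Lambda\in S$ at least as large as $\Lambda(\emptyset)$ and every $\Lambda(u^{k,j})$. Let $\phi_{k_1,p_1},\ldots,\phi_{k_\ell,p_\ell}$ be the maps of Lemma 7, in order of application. Represent the residues $p_i$ by integers satisfying

$$p_1\ge2B,\qquad p_{i+1}\ge p_i+m_{k_i}+2B.$$

Put $n=p_\ell+m_{k_\ell}+4B$, or $n=4B$ if no maps are needed. Form $W$ by writing $u^{k_i}$ in positions $p_i+1,\ldots,p_i+m_{k_i}-1$ and $\Lambda$ everywhere else.

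Suppose first that $(\tau_1,\ldots,\tau_n)=W$. Consider an efficient path from $[0,B)$ to $(n-B,n]$. Deleting its last arc leaves a strict path that ends beyond $n-2B$. By Lemma 3, this path installs size $a$ at every node outside the intervals $[p_i,p_i+m_{k_i})$.

Its first node at or beyond $p_i$ is therefore $p_i+j$ with $0\le j<a$. By Lemma 3 again, crossing the $i$th interval transforms its residue by $\phi_{k_i,p_i}$. Afterward it visits every node of its final residue in $[n-3B,n-2B]$. By Lemma 7, two such paths meet if their starting nodes are congruent mod $d$.

There are finitely many paths within $[0,n]$. Their efficiency depends only on $\tau_1,\ldots,\tau_n$, and an inefficient path remains inefficient under small changes in these gaps. Hence the conclusion of the preceding paragraph holds throughout a neighborhood $\mathcal U$ of $W$.

Now restrict the two paths in the statement to $[y,y+n]$. The restrictions are efficient, and their starting nodes are congruent mod $d$ by (3). They therefore meet. ∎

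**Theorem 9** *A demand whose gaps are rich over an unbounded set is decisive.*

**Proof:** For each problem, infinitely many blocks of gaps lie in the set $\mathcal U$ of Lemma 8. Any two optimal strategies thus meet infinitely often, and Lemma 2 applies. ∎

### 4.2 Bounded Gaps

If the gaps are rich, the circumstances that make a facility attractive now will recur later. It is therefore not obvious that any facility can be confined to the first decision. We construct one that is worth installing initially, but is always inferior to enlarging its predecessor. The construction uses a small interest rate, at which the problem resembles the lot sizing model of Wagner and Whitin [1958].

**Theorem 10** *Suppose the gaps are rich over a bounded set $S$ with at least two elements, and every positive rate is admissible. Then some problem has a permanent tie.*

**Proof:** Put $\eta=10^{-5}$, $M=2010$ and $\beta=\sup S$. Choose the unit of time so that $\beta-\inf S=1-\eta$. With $\sigma=\beta-1$, the numbers $h_x=\tau_x-\sigma$ lie in $[\eta,1]$.

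Let $\epsilon>0$ be small, let $b\ge1/\epsilon$ be a large integer, and set $r=\epsilon/b$. For $1\le n\le M$, offer a *regular* facility of type $n$, with size $nb$ and cost

$$F_n=n+\epsilon\left(9-\sigma\frac{n(n-1)}2\right).$$

Also offer a *starter* of size $b-1$ and cost $f\ge f_0=1+7\epsilon$.

To compare short paths, take $f=f_0$. Give regular facilities the *charge* 9, and regard the starter as having type 1 and charge 7. At a node $x$, write $H(j)=b^{-1}\sum_{i=1}^{jb}h_{x+i}$. Then

$$\eta\le H(j+1)-H(j)\le1,\qquad \frac{w(x+jb)}{w(x)}=e^{-\epsilon(\sigma j+H(j))}.$$

Moving an installation one node earlier multiplies its cost by at most $e^{\epsilon\beta/b}=1+O(\epsilon^2)$. It follows that a path from $x$ of one or two facilities, with types summing to $v$, costs

$$w(x)\left(v-\epsilon\sigma\frac{v(v-1)}2+\epsilon\cdot\text{score}+O(\epsilon^2)\right).$$

Here a single regular facility has score 9. Types $n,m$ with charges $k,k'$, installed in that order, have score $k+k'-mH(n)$. The error is uniform in $x$ and in $b\ge1/\epsilon$.

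Fix $\epsilon$ so small that all costs are positive and, for equal $v$, a score lower by at least $1/2$ saves at least $\epsilon w(x)/4$. We establish three claims.

1. *If installing regular type $n$ at $x$ is efficient, then $n<2000$ and $H(n)<6.5$. This also holds when only regular facilities are offered.*

   Comparison with the regular pair $(n-m,m)$ gives $mH(n-m)<9.5$ for $1\le m<n$. If $n\ge2000$, the choice $m=1000$ violates this, since $10^6\eta=10$. If $n\ge4$, the choice $m=3$ gives $H(n)\le H(n-3)+3<6.5$. If $n\le3$, then $H(n)\le3$.

2. *For every $f\ge f_0$, an efficient path can use the starter only as its first decision.*

   Suppose the starter follows regular type $n$. By claim 1, the pair has score $16-H(n)>9.5$. Type $n+1$ is available, has score 9 and reaches farther. Similarly, two consecutive starters have score $14-H(1)\ge13$ and are beaten by type 2. Raising $f$ only strengthens these comparisons.

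3. *For suitable $b$ and $x_0$, and $f=f_0$, some strategy consisting of the starter followed by regular facilities beats every regular strategy.*

   Let $\bar F=\max_nF_n$. Choose an integer $J>M$, and then $b$, so that

   $$\bar Fe^{-\epsilon\beta(J-9)/2}<\epsilon/8,\qquad J\bar F\bigl(e^{\epsilon\beta/b}-1\bigr)<\epsilon/8. \tag{4}$$

   By richness, some node $x_0$ is followed by $J$ blocks of $b$ gaps such that $h\ge0.99$ in block 1, $h\le2\eta$ in blocks 2 through 8, and $\tau\ge\beta/2$ in blocks 9 through $J$.

   Let $\pi$ be a best regular strategy from $x_0$. Its first two types $n,m$ are below 2000. If $n\ge9$, replace type $n$ by the starter and type $n-1$. The score falls from 9 to $16-(n-1)H(1)\le8.08$. If $n\le8$, replace the pair $(n,m)$ by the starter and type $n+m-1\le M$. The score falls by

   $$2+(n-1)H(1)-m\bigl(H(n)-H(1)\bigr)\ge2-2000\cdot14\eta>1.$$

   In either case we save at least $\epsilon w(x_0)/4$ and end one unit behind $\pi$.

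   Follow the remaining decisions of $\pi$ until $\pi$ first covers $x_0+Jb$. This moves at most $J$ installations one node earlier. Then insert a regular facility of type 1 and resume the decisions of $\pi$, which now occur no earlier than before. By (4), the early installations and the inserted facility each add less than $\epsilon w(x_0)/8$ in total. This proves claim 3.

Let $V(x)$ be the optimal cost from $x$ using regular facilities, and set

$$f=\frac{V(x_0)-V(x_0+b-1)}{w(x_0)}.$$

By claim 3, $f>f_0$. By claim 2, an optimal strategy uses the starter either first or never, and by the choice of $f$ both kinds occur. After $x_0$, the first kind stays in the class $x_0-1$ mod $b$, and the second stays in the class $x_0$. The tie is permanent. ∎

### 4.3 The Classification

**Theorem 11** *Let the gaps be independent, identically distributed and positive. If their distribution is degenerate or has unbounded support, the demand is almost surely decisive. Otherwise, almost surely, some problem has a permanent tie.*

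**Proof:** Let $S$ be the set of positive points in the support. Almost surely, every box with rational endpoints and positive probability contains blocks of gaps at infinitely many positions. The gaps are then rich over $S$. By the law of large numbers, almost surely every positive rate is admissible. Apply Lemma 5 and Theorems 9 and 10. ∎

If $x_0=0$ is prescribed, failure in the bounded nondegenerate case still has positive probability, since claim 3 constrains only the first $Jb$ gaps.

The unbounded case includes Poisson demand. It also includes sample paths of the Brownian motion with positive drift used by Manne [1961], whose gaps are first passage times. There we may take any $1/k$ as the unit of capacity, so almost every Brownian path is safe against all rational facility sizes at once.

Ryan, Bean and Smith observed forecast horizons, counted in installations, growing with slope near one in $L$. For unbounded renewal demand the asymptotic slope is exactly one, however the costs are tuned.

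**Corollary 12** *In the unbounded case of Theorem 11, the following holds almost surely. For every problem there is a constant $C$ such that, for every $L$, the rule holds at a horizon whose least paths have at most $L+C\log(L+1)$ decisions.*

**Proof:** Fix a rational box of positive probability. Disjoint blocks of gaps are independent. By the Borel–Cantelli lemma, there is almost surely a $C'$ such that every interval $[x,x+C'\log(x+2)]$ contains a block lying in the box. This holds for all such boxes simultaneously, and every neighborhood $\mathcal U$ of Lemma 8 contains one of them.

Let $x\le x_0+BL$ be the node reached by the least strategy after $L$ decisions. By Lemma 8, at a horizon $N=x+O(\log(L+1))$, all least paths agree with that strategy through $x$. Each has at most $L+N+B-x$ decisions. ∎

## 5 Linear Demand with Random Delays

Theorems 6 and 10 might suggest that a nonlinear decisive demand must have unbounded gaps. This is false. Let

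$$t(x)=x+\xi_x,$$

where the *delays* $\xi_x$ lie in a compact set $\Xi\subset[0,1)$ with at least two elements. Shifting the origin of time, assume $\min\Xi=0$, and put $\delta=\max\Xi$.

Fix the facilities and rate. Take $q=e^{-r}$, let $K$ and $\mathcal T$ be as in Lemma 5, and let $g$ be the greatest common divisor of the sizes in $\mathcal T$. It is convenient to allow negative nodes.

A *profile* $\zeta$ assigns a delay in $\Xi$ to each integer, with only finitely many delays nonzero. Its optimal costs satisfy $V_\zeta(x)\le Kq^x$. Call $x$ *attracted* if this inequality is strict, and let $A(\zeta)$ be the set of residues mod $g$ of attracted nodes. A node that can reach an attracted node using $\mathcal T$ is itself attracted. Hence every sufficiently negative node with residue in $A(\zeta)$ is attracted.

**Definition:** *A nonzero profile is a* funnel *if every optimal strategy from a delayed node visits the last delayed node.*

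An optimal strategy from an attracted node must visit some delayed node. In a funnel, it therefore visits the last one.

**Lemma 13** *There are a funnel $\zeta^*$ and a residue $e$ such that $e+z-y\in A(\zeta^*)$ whenever $y$ and $z$ lie on a strategy that is optimal for some profile.*

**Proof:** Let $\pi$ be optimal for a profile and pass through $y$ and $z$. Remove all delays off $\pi$. It remains optimal from each of its nodes. Next give delay $\delta$ to a node of $\pi$ beyond $y$, $z$ and all delayed nodes. From each earlier node of $\pi$, this strictly lowers the cost of $\pi$ and does not affect strategies that avoid the new node. The resulting profile $\zeta$ is thus a funnel, with $y,z\in A(\zeta)$.

In particular, funnels exist. Choose a funnel $\zeta^*$ maximizing $|A(\zeta^*)|$, and let $c$ be its last delayed node. Let $e$ be the node following $c$ on some optimal strategy from $c$.

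Given $\zeta$ as above, translate it to the right by a large $k\equiv e-y\pmod g$. Its delayed nodes then lie beyond $e$, and it attracts $e$. Add this translate to $\zeta^*$ to obtain a profile $\zeta'$.

From each delayed node $x$ of $\zeta^*$, some $\zeta^*$-optimal strategy passes through $c$ and $e$. Hence $V_{\zeta'}(x)<V_{\zeta^*}(x)$. Every $\zeta'$-optimal strategy from $x$ must therefore visit a delayed node of the translate, and so visit its last one. Thus $\zeta'$ is a funnel.

Since delays only lower costs, $A(\zeta')$ contains both $A(\zeta^*)$ and $A(\zeta)+k$. By maximality, $z+k\in A(\zeta^*)$. ∎

**Theorem 14** *Let $\Xi\subset[0,1)$ be compact with at least two elements. If $(\xi_x)$ is rich over $\Xi$, the demand $t(x)=x+\xi_x$ is decisive. In particular, it is almost surely decisive if the delays are independent and identically distributed with support $\Xi$.*

**Proof:** Fix a problem, and take $\zeta^*$, $c$ and $e$ from Lemma 13 and its proof. We prove two claims.

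1. *If $z$ lies on an optimal strategy from $x_0$ and $\xi_z<\delta$, then $e+z-x_0\in A(\zeta^*)$.*

   Raise $\xi_z$ to $\delta$. The given strategy now beats all strategies that avoid $z$ by a positive margin. By uniform convergence of costs, it still does so when all sufficiently distant delays are removed. Thus $x_0$ and $z$ lie on a strategy that is optimal for a profile, and Lemma 13 applies.

2. *Infinitely many nodes lie on every optimal strategy from $x_0$.*

   Choose an interval $I$ of $B$ nodes to the left of the delayed nodes of $\zeta^*$. Take it so far left that each of its nodes with residue in $A(\zeta^*)$ is attracted. From such a node, every $\zeta^*$-optimal strategy visits $c$. The strategies avoiding $c$ form a compact set, so they miss the optimum by a positive margin. The same conclusion therefore holds for any delays that are within $\theta$ of $\zeta^*$ on $[\min I,n]$, for some $n>c$ and $0<\theta<\delta$.

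   By richness, there are arbitrarily large $k\equiv x_0-e\pmod g$ with $|\xi_{x+k}-\zeta^*_x|<\theta$ on $[\min I,n]$. To obtain the prescribed residue, apply richness to a finite sequence containing copies of the pattern at all $g$ offsets.

   For such a large $k$, every optimal strategy from $x_0$ has a node $z\in I+k$, and $\xi_z<\delta$. By claim 1, $z-k\in A(\zeta^*)$. Translation multiplies all costs by a constant, so the strategy visits $c+k$.

Lemma 2 completes the proof. ∎

## 6 Conclusions

The exponential counterexample of Ryan, Bean and Smith reflects a general phenomenon. With a suitable initial capacity, every nonlinear convex, concave or cyclic demand admits a counterexample. Irregular demand can make tie-breaking succeed against all facilities of integer size, but the kind of irregularity matters. Independent unbounded gaps suffice, and so do small independent delays. Independent, nonconstant bounded gaps do not.

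We have not characterized decisive demands outside these classes. Nor have we treated incommensurable sizes, for which even linear demand fails. Indeed, sizes $1$ and $\sqrt2$ with costs $1-q$ and $1-q^{\sqrt2}$ give two optimal constant strategies, each of which is the only path to its own nodes. Whether any demand is safe against all real facility sizes remains open.

## References

Bean, J. and R. L. Smith. 1984. Conditions for the Existence of Planning Horizons. *Mathematics of Operations Research* **9**, 391-401.

Bean, J. and R. L. Smith. 1985. Optimal Capacity Expansion Over an Infinite Horizon. *Management Science* **31**, 1523-1532.

Černý, J. 1964. Poznámka k homogénnym experimentom s konečnými automatmi. *Matematicko-fyzikálny časopis* **14**, 208-216.

Cheevaprawatdomrong, T., I. E. Schochetman, R. L. Smith and A. Garcia. 2007. Solution and Forecast Horizons for Infinite-Horizon Nonhomogeneous Markov Decision Processes. *Mathematics of Operations Research* **32**, 51-72.

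Lortz, T. D., I. S. Dolinskaya, A. Ghate and R. L. Smith. 2015. Solvability in Infinite Horizon Optimization. *Operations Research Letters* **43**, 498-503.

Mairesse, J. 1997. Products of Irreducible Random Matrices in the (Max,+) Algebra. *Advances in Applied Probability* **29**, 444-477.

Manne, A. S. 1961. Capacity Expansion and Probabilistic Growth. *Econometrica* **29**, 632-649.

Merlet, G. 2004. Memory Loss Property for Products of Random Matrices in the (max,+) Algebra. arXiv:math/0405452.

Ryan, S. M. and J. Bean. 1989. Degeneracy in Infinite Horizon Optimization. *Mathematical Programming* **43**, 305-316.

Ryan, S. M., J. Bean and R. L. Smith. 1992. A Tie-Breaking Rule for Discrete Infinite Horizon Optimization. *Operations Research* **40**, S117-S126.

Shapiro, J. F. and H. M. Wagner. 1967. A Finite Renewal Algorithm for the Knapsack and Turnpike Models. *Operations Research* **15**, 319-341.

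Wagner, H. M. and T. M. Whitin. 1958. Dynamic Version of the Economic Lot Size Model. *Management Science* **5**, 89-96.
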